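# Pigeonhole and Induction: Completeness and Decidability up to Any Slack for Finite-State Threshold Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of identical finite-state agents whose steps depend on which local states are occupied and on linear thresholds. Safety for all numbers of agents is undecidable and has no sound and complete effective proof system. We show that an arbitrarily small slack removes both obstacles. Call a system *ε-safe* if it stays safe when every threshold is lowered by an ε fraction of the agents. Every ε-safe system with $s$ local states has a first-order inductive invariant whose only counting principle is the pigeonhole principle for $(2s/\varepsilon)^{O(s)}$ quorums at a time, and exponentially many can be necessary. The proof rests on a Helly-type theorem for layered graphs whose bound is independent of the number of layers. We also give a polynomial-space algorithm that either proves a system safe or shows that it is not ε-safe. Both results apply, through an exponential translation, to a one-variable variant of TPTL-DIST with counting, over natural-number time with numerical deadlines. It follows that the optimal Byzantine resilience of a synchronous finite-state protocol with thresholds $f+1$ and $n-f$ is computable to any precision.

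**Keywords:** Temporal Logic, Distributed Systems, Byzantine Quorums, Completeness, Parameterised Verification

## 1 Introduction

A node in a fault-tolerant protocol typically acts once it has heard from enough other nodes. Correctness proofs therefore combine induction on time with counting, and must hold for any number of nodes.

Enríquez Mendoza, Speight and Rahli [1] designed the logic TPTL-DIST for such proofs. It can state that a set of $2f+1$ agents acts before a deadline, and its calculus has an induction rule on time. They prove the calculus sound, verify a key property of the Pistis broadcast protocol [2], and implement a bounded proof search. Three questions remain.

(1) None of the rules listed in [1] concerns the size of a set. Which counting principles are needed?

(2) Once they are added, does a correct protocol have a proof?

(3) Can correctness be decided, and the tolerable fraction of faults computed?

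With exact thresholds, no effective set of principles suffices and correctness is undecidable. We show that, for finite-state agents, this failure is confined to systems that an arbitrarily small change of thresholds would break. For all others one counting principle is enough: *given $m$ sets that each contain a fraction $\alpha$ of the agents, some agent lies in at least $\alpha m$ of them.* An execution may consult unboundedly many quorums, yet a fixed $m$ serves for all executions and all numbers of agents.

**Contributions.** We prove the following for the threshold systems of Sec. 3.4.

- **Completeness.** Every ε-safe system with $s$ local states has a computable inductive invariant that is verified in first-order logic from the pigeonhole principle with $m=(2s/\varepsilon)^{O(s)}$ (Thm. 1).
- **A local-to-global theorem.** If the threshold tests along an execution cannot all be met within ε, then $m$ of them already violate that principle, however long the execution is (Thm. 2).
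- **A lower bound.** Even for fixed ε, the number $m$ must be exponential in $s$ (Thm. 3).
- **A decision procedure up to slack**, in polynomial space (Thm. 4). For the temporal logic of Sec. 3, which also expresses liveness, it takes exponential space, and this is optimal.
- **Computability of resilience** for synchronous finite-state protocols with thresholds $f+1$ and $n-f$ (Thm. 5).
- **Necessity of slack**, even when the only threshold is a strict majority (Thm. 6).

The results do not cover symbolic deadlines or relations between pairs of agents. The proof system is sound for tight thresholds, such as those of $n=3f+1$, but completeness is guaranteed only with slack.

## 2 Related Work

**Threshold automata.** When message counters only increase, parameterised reachability is decidable [3] and NP-complete [4]. It is undecidable for synchronous threshold automata [5], asynchronous round-based algorithms [6], and threshold automata with synchronous actions [7]. Known responses bound the number of synchronous steps [7], restrict the protocol language to obtain cutoffs [8], or use incomplete symbolic model checking [6]. We allow arbitrary finite control and unboundedly many rounds, and relax the thresholds instead.

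**Deductive verification.** Padon et al. [9] and Berkovits et al. [10] replace cardinalities by first-order intersection axioms. The latter infer such axioms automatically and point out that the approach is incomplete. We borrow their representation of quorums as first-order objects. Their systems are more general than ours, but they give no guarantee that an invariant exists.

**First-order temporal logic.** The one-variable fragment is decidable [11] and EXPSPACE-complete, also over finite domains [12]. Counting up to two makes it undecidable [13]. Our histories are a form of the quasimodels of [11].

**Counting and approximation.** Kelley [14] showed that the pigeonhole condition, taken for *all* $m$, characterises the families of sets to which some measure gives mass at least $\alpha$. Sampling [15] bounds $m$, up to an error, logarithmically in the number of possible agent behaviours. That bound grows with the length of the execution, so it cannot yield an invariant. Colcombet and Daviaud [16] obtain length-independent approximations for a different problem, the comparison of distance automata. Our notion of deciding up to slack follows Gao, Avigad and Clarke [17]. Rounding by integral flows is a classical device, used for example by Baranyai [18].

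**Summary.** To our knowledge, neither completeness nor decidability up to slack was known for these systems. The main new tool is Thm. 2, which removes the dependence on length.

## 3 Counting in TPTL-DIST

We first present $\mathrm{DIST}^{\#}$, a variant of TPTL-DIST with one implicit agent variable. We then reduce it to threshold systems and give a proof system for those.

### 3.1 Syntax

Formulas are given by

$$
\begin{aligned}
\varphi ::= {}& p \mid \top \mid \neg\varphi \mid \varphi\wedge\varphi \mid \bigcirc\varphi \mid \mathbf Y\varphi \mid \varphi\,\mathbf U\,\varphi \mid \varphi\,\mathbf S\,\varphi \\
&\mid \lozenge_T\varphi \mid \blacklozenge_T\varphi \mid \exists\varphi \mid c_1\#\varphi_1+\dots+c_r\#\varphi_r\ge\alpha .
\end{aligned}
$$

An atom $p$ is a property of the current agent. The deadline $T$ is a natural number written in binary. The term $\#\varphi$ denotes the *fraction* of agents that satisfy $\varphi$. In a *counting formula*, the last case above, the $c_i$ are positive rationals with sum 1 and $\alpha\in[0,1]$ is rational.

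Since $\#\neg\varphi=1-\#\varphi$, every rational linear inequality between fractions is expressible. For instance, $\#\varphi>\alpha$ abbreviates $\neg(\#\neg\varphi\ge1-\alpha)$. The operators $\forall,\lozenge,\square,\blacklozenge,\blacksquare$ are defined as usual. In a *sentence*, every atom lies under $\exists$ or $\#$.

### 3.2 Examples

**Pistis.** With $3f+1$ agents, "at least $2f+1$" means "more than two thirds". For a fixed message and a numerical $T$, the *unbounded delivery* and *bounded delivery* properties of [1] become

$$\square\forall\big(\mathsf{cor}\wedge\mathsf{del}\to \#(\mathsf{cor}\to\lozenge_T\blacklozenge\,\mathsf{del})>\tfrac23\big),$$

$$\square\forall\big(\mathsf{cor}\wedge\mathsf{del}\to \lozenge_T\blacklozenge\,(\#(\mathsf{cor}\to\lozenge_T\,\mathsf{del})>\tfrac23)\big),$$

where $\mathsf{cor}$ and $\mathsf{del}$ say that the agent is correct and that it delivers.

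**Standard Byzantine protocols.** In a *standard protocol*, $n$ identical finite-state nodes run in synchronous rounds. Of these, $f<n/2$ are Byzantine and may send any set of messages to each recipient. In each round a correct node broadcasts messages from a finite alphabet, determined by its state. For each message it then observes whether the number of senders in that round is *low* (at most $f$), *high* (at least $n-f$) or *middle*, and changes state accordingly.

Take the $n-f$ correct nodes as agents and put $\alpha=(n-2f)/(n-f)$. If $x$ correct nodes send a message, a recipient may count any number from $x$ to $x+f$. Hence:

| Outcome | Condition under which it is possible |
|---|---|
| low | $\#\neg\mathsf{sent}\ge\alpha$ |
| high | $\#\mathsf{sent}\ge\alpha$ |
| middle | $\exists\,\mathsf{sent}\wedge\exists\neg\mathsf{sent}$ |

These conditions are necessary, and they are sufficient when $n\ge2f+2$. Given a specification by a sentence without counting, conjoin its negation, the local rules of the protocol, and the statement that each outcome implies its condition. The resulting sentence $\varphi(\alpha)$ describes the violating executions.

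### 3.3 Semantics

A model has a finite non-empty set $A$ of agents and assigns a set of atoms to each $(j,t)\in A\times\mathbb N$. Temporal operators keep the agent fixed and have their usual meaning. In particular, $\lozenge_T\varphi$ requires $\varphi$ at some time in $[t,t+T]$, and $\blacklozenge_T\varphi$ requires it at some time in $[t-T,t]\cap\mathbb N$. The operators $\exists$ and $\#$ keep the time fixed and range over $A$. A sentence is *satisfiable* if it holds at time 0 in some model.

An occurrence of a subformula is *positive* if it lies under an even number of negations, and *negative* otherwise. The *weakening* $\varphi^\varepsilon$ lowers the threshold of every positive counting formula by ε and raises that of every negative one by ε. The new thresholds may leave $[0,1]$. Deadlines and $\exists$ are unchanged. Unless stated otherwise, $\varepsilon\in(0,1]$ is rational.

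### 3.4 Threshold Systems

A *threshold system* $\Sigma$ consists of:

- a directed graph on a set $V$ of $s$ *local states*, with initial states $I$ and final states $F$;
- a propositional formula over $V$ that says which non-empty subsets of $V$ are *permitted*;
- finitely many *guards*. A guard $g$ has a rational *score* $v_g:V\to[0,1]$, a rational *threshold* $\alpha_g\in[0,1]$, and a propositional formula that says at which subsets of $V$ it is *active*. It may be marked *strict*.

A *configuration* maps a finite non-empty set of agents to $V$. Its image is its *support*. It is *legal* if its support is permitted and, for every guard $g$ active there, the mean of $v_g$ over the agents is at least $\alpha_g$ (greater than $\alpha_g$ if $g$ is strict).

A *run* is a finite sequence of legal configurations of the same agents, in which every agent starts in $I$ and follows an edge at each step. It is *bad* if every agent ends in $F$. The system is *safe* if it has no bad run, for any number of agents. Let $\Sigma^\varepsilon$ be $\Sigma$ with all thresholds lowered by ε. Then $\Sigma$ is *ε-safe* if $\Sigma^\varepsilon$ is safe.

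The next lemma combines the usual tableau [19] with the reduction of liveness to safety [20].

**Lemma 1.** *From a sentence $\varphi$ one can construct, in exponential time, a system $\Sigma_\varphi$ such that:*

1. *if $\varphi$ is satisfiable, then $\Sigma_\varphi$ has a bad run;*
2. *for every $\varepsilon\ge0$, if $\Sigma_\varphi^\varepsilon$ has a bad run, then $\varphi^\varepsilon$ is satisfiable.*

*Proof.* Call existential and counting formulas *global*. A *type* labels every subformula occurrence with a truth value. For $\lozenge_T\psi$ and $\blacklozenge_T\psi$ it also records the distance to the next or last $\psi$, capped at $T+1$.

The one-step recurrences for these data define a generalised Büchi automaton on the exponentially many types. It has one acceptance set for each $\mathbf U$, and we add the set of all types as a further one. Its accepting paths are the labellings of one agent's timeline that obey the Boolean and temporal clauses and label $\varphi$ true at time 0.

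An agent of $\Sigma_\varphi$ follows this automaton from an initial type. At some step it stores the type it enters. At later steps it records which acceptance sets it visits. It is in a final state when it has visited all of them and its current type equals the stored one.

A support is permitted if:

- its members agree on whether a type has been stored;
- they agree on the labels of all global formulas;
- each $\exists\psi$ is labelled true exactly when some member labels $\psi$ true.

For an occurrence of $\sum_i c_i\#\psi_i\ge\alpha$, let $v$ give each state the sum of those $c_i$ for which it labels $\psi_i$ true. Add a guard $(v,\alpha)$, active when the occurrence is labelled true. Add a strict guard $(1-v,1-\alpha)$, active when it is labelled false.

For (1), label a model by its actual truth values. There are finitely many agents, so some assignment of types to agents occurs infinitely often. Choose two of its occurrences $0<a<b$ such that every agent visits every acceptance set in $(a,b]$. Storing at $a$ and stopping at $b$ gives a bad run.

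For (2), repeat forever the part of the bad run after the storing step. Each agent then follows an accepting path, and the atoms define a model. All operators other than negation are monotone. Using this, the permitted supports and the relaxed guards, induction on subformulas gives two facts. A positive occurrence labelled true is true after weakening, and a negative occurrence labelled false is false after weakening. Hence $\varphi^\varepsilon$ holds. ∎

### 3.5 The Pigeonhole Calculus

We describe $\Sigma$ in first-order logic with two sorts, *agents* and *witnesses*. A witness $B$ gives each agent $j$ a value $B(j)$ from the finite set of score values. When scores are 0 or 1, witnesses are sets of agents, as in TPTL-DIST. Write $\mathrm{st}(j)$ and $\mathrm{st}'(j)$ for the current and next state of $j$. All these finite-valued functions are represented by predicates.

For each guard $g$ there is a predicate $\mathrm{big}_g$ on witnesses. In the intended structures every map is a witness, and $\mathrm{big}_g(B)$ says that the mean of $B$ meets the threshold of $g$. Witnesses and $\mathrm{big}_g$ do not change over time.

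The sentences $\mathit{Init}$, $\mathit{Step}$ and $\mathit{Final}$ say that every agent is in $I$, follows an edge, and is in $F$, respectively. The sentence $\mathit{Legal}$ says that the support is permitted and that, for each active $g$,

$$\exists B.\ \mathrm{big}_g(B)\wedge\forall j.\ B(j)\le v_g(\mathrm{st}(j)).$$

The only axioms about size are the following, one for each list of guards $g_1,\dots,g_m$:

$$\forall B_1,\dots,B_m.\ \bigwedge_i\mathrm{big}_{g_i}(B_i)\ \to\ \exists j.\ \sum_i B_i(j)\ge\sum_i\alpha_{g_i}. \tag{$\mathrm{PH}_m$}$$

The inequality is strict if some $g_i$ is strict. Each inequality abbreviates a finite disjunction, so no arithmetic is involved. For three quorums of more than two thirds, the axiom says that they have a common member.

An *$m$-certificate* is a sentence $J$ about the current state such that first-order logic derives the following from $\mathrm{PH}_1,\dots,\mathrm{PH}_m$, where primes refer to the next state:

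$$\mathit{Init}\wedge\mathit{Legal}\to J,\qquad J\wedge\mathit{Step}\wedge\mathit{Legal}'\to J',\qquad J\to\neg\mathit{Final}.$$

Put

$$k=\lceil 8s/\varepsilon\rceil,\qquad K=(s+3)(2sk^2+3),\qquad m(s,\varepsilon)=\lfloor4K^s/\varepsilon\rfloor+1=(2s/\varepsilon)^{O(s)}.$$

**Theorem 1 (Soundness, and completeness up to slack).** *A threshold system with a certificate is safe. Every ε-safe system with $s$ local states has an $m(s,\varepsilon)$-certificate, computable from the system and ε.*

By Lem. 1, a certificate for $\Sigma_\varphi$ proves $\neg\varphi$ valid, and one exists whenever some $\varphi^\varepsilon$ is unsatisfiable.

Soundness is immediate: the axioms hold in the intended structures by averaging over agents, and induction on time shows that $J$ holds throughout every run. Sec. 4 proves completeness.

## 4 Completeness

### 4.1 Histories

A *history* is a sequence $S_0,\dots,S_L$ of permitted sets with $S_0\subseteq I$, such that for each $t<L$ every state of $S_t$ has a successor in $S_{t+1}$ and every state of $S_{t+1}$ has a predecessor in $S_t$. It is *bad* if $S_L\subseteq F$. The supports of a run form a history.

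A *path* of a history is a sequence $\pi$ with $\pi_t\in S_t$ that follows edges. A *test* is a pair $(t,g)$ with $g$ active at $S_t$. Its *value* on $\pi$ is $v_g(\pi_t)$. The history is *ε-feasible* if some probability distribution on its paths gives every test $(t,g)$ a mean value greater than $\alpha_g-\varepsilon$.

**Lemma 2.** *An ε-feasible history is the sequence of supports of a run of $\Sigma^\varepsilon$.*

*Proof.* The inequalities are strict and finite in number. We may therefore perturb the distribution so that every path has positive rational probability. Clear denominators and put the corresponding number of agents on each path. Every state of $S_t$ lies on a path, so the support at time $t$ is exactly $S_t$. ∎

**Theorem 2 (Local to global).** *If a history of a system with $s$ local states is not ε-feasible, then there is a list of $m=m(s,\varepsilon)$ of its tests $(t_i,g_i)$, possibly with repetitions, such that every path $\pi$ satisfies*

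$$\sum_{i=1}^m v_{g_i}(\pi_{t_i})<\sum_{i=1}^m\alpha_{g_i}.$$

Duality gives a weighted version of this inequality that may involve all the tests. Sampling a few of them does not work, because a path can change course between the sampled times. The next subsection shows how to select them.

### 4.2 Sparse Weightings

A *layered graph* has finite non-empty layers $S_0,\dots,S_L$, with $L\ge1$, and edges between consecutive layers. We require every vertex outside $S_0$ to have a predecessor. Its *width* is the largest size of a layer. Each *step* $t\in\{1,\dots,L\}$ carries a score $v_t:S_t\to[0,1]$.

A *weighting* is a vector $y\in\mathbb R_{\ge0}^L$. Write $y(a,b]=\sum_{a<t\le b}y_t$ and $\|y\|=y(0,L]$. For a path $\pi$, write $y(\pi)=\sum_t y_tv_t(\pi_t)$, summing over the steps that $\pi$ traverses. Given an *initial potential* $p_0:S_0\to\mathbb R$, define

$$p^y_t(u)=\max\{p_0(\pi_0)+y(\pi) : \pi\text{ is a path from }S_0\text{ to }u\in S_t\}.$$

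A *replacement* of $y$ is a weighting $y'$ with $\|y'\|=\|y\|$ that vanishes wherever $y$ does. It has *cost* at most $e$ if $p_L^{y'}\le p_L^y+e$ pointwise. A replacement on an interval $(a,b]$ is defined in the same way, with initial potential $p^y_a$. We use two facts.

- **(F1)** Costs add when replacements on consecutive intervals are combined. Indeed, the final potential is monotone in the initial one, and adding a constant to the initial potential adds it to the final one.
- **(F2)** Moving the whole weight $w$ of an interval to one of its steps of positive weight costs at most $w$, since scores lie in $[0,1]$.

**Lemma 3.** *Let $s,k\ge1$ be integers and $K=(s+3)(2sk^2+3)$. Suppose a layered graph of width at most $s$ is the disjoint union of $c\ge1$ layered graphs on the same steps, called strands. For every initial potential, every weighting $y$ has a replacement with at most $K^{s-c+1}$ non-zero weights and cost at most $2(s-c+1)\|y\|/k$.*

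Where the potentials within each strand are close together, we can cut the graph cheaply and discard most of the pieces. Where they are far apart, a strand splits in two, and this can happen at most $s-1$ times along the recursion.

*Proof.* We use downward induction on $c\le s$. Write $p=p^y$. Let $P_t^i$ be the maximum of $p_t$ on strand $i$. Let $\sigma_t$ be the largest difference between two values of $p_t$ within one strand.

*Step 1: cutting into pieces.* Put $t_0=0$. Let $t_\ell$ be the least $t>t_{\ell-1}$ with

$$\sigma_t\le y(t_{\ell-1},t]/k,$$

or $L$ if there is none. This gives *pieces* $(t_{\ell-1},t_\ell]$ for $1\le\ell\le r$, with $t_r=L$. Let $W_\ell$ be the weight of piece $\ell$. Then

$$\sum_{1\le\ell<r}\sigma_{t_\ell}\le\|y\|/k. \tag{1}$$

*Step 2: replacing one piece.* Put $\delta=(2(s-c)+1)/k$. We claim that piece $\ell$ has a replacement $z_\ell$ of cost at most $\delta W_\ell$ with at most $(2sk^2+3)K^{s-c}$ non-zero weights.

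If $c=s$, then all $\sigma_t$ are 0, every piece is a single step, and the claim is trivial. So let $c<s$, and write the piece as $(a,b]$. Leave step $b$ unchanged and put $W=y(a,b-1]$. We may assume $W>0$.

Divide $(a,b-1]$ greedily into intervals. Each starts with one step and is extended while its weight stays at most $W/(sk^2)$. Two consecutive intervals together exceed this bound, so there are at most $2sk^2+1$ intervals.

Those intervals $(a',b']$ with $y(a,b']<W/k$ form an initial segment. By (F2), this segment can be replaced by at most one non-zero weight at cost at most $W/k$. Of the remaining intervals, leave the single steps unchanged.

Let $(a',b']$ be any other interval, and let $w\le W/(sk^2)$ be its weight. Since $a<b'<b$, no cut was made at $b'$, and so

$$\sigma_{b'}>y(a,b']/k\ge W/k^2\ge sw. \tag{2}$$

In each strand, sort layer $a'$ by potential. Split it into *clusters* wherever two consecutive potentials differ by more than $w$. Write $\min C$ and $\max C$ for the extreme potentials of a cluster $C$. They differ by at most $(s-1)w$.

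Assign each vertex of layers $a',\dots,b'$ to the highest cluster from which it is reachable. This assignment has three properties.

- It never decreases along an edge.
- Each vertex after layer $a'$ has a predecessor assigned to the same cluster.
- A vertex assigned to $C$ has potential in $[\min C,\max C+w]$, an interval of length at most $sw$.

Every strand has at least one cluster represented in layer $b'$. By (2) and the third property, some strand has at least two. By the second property, the vertices assigned to each such cluster induce a layered graph on $(a',b']$. The disjoint union of these graphs has more than $c$ strands and width at most $s$.

Apply the induction hypothesis to this union, with initial potential $p_{a'}$. It gives a replacement $z$ with at most $K^{s-c}$ non-zero weights and cost at most $2(s-c)w/k$.

The same cost bound holds in the original graph. Consider a path $\pi$ from layer $a'$ to layer $b'$. If its cluster is constant, it lies in the union, whose potentials under $y$ are at most the original ones. Otherwise it goes from a cluster $C'$ to a higher cluster $C$, and

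$$p_{a'}(\pi_{a'})+z(\pi)\le\max C'+w<\min C\le p_{b'}(\pi_{b'}).$$

Combining all these replacements by (F1) proves the claim.

*Step 3: discarding pieces.* By Step 2, every path $\pi$ through piece $\ell$ satisfies

$$p_{t_{\ell-1}}(\pi_{t_{\ell-1}})+z_\ell(\pi)\le p_{t_\ell}(\pi_{t_\ell})+\delta W_\ell. \tag{3}$$

If $r=1$, take $y'=z_1$. Otherwise, for $1<\ell<r$ put

$$e_\ell^i=P^i_{t_\ell}-P^i_{t_{\ell-1}}+\sigma_{t_{\ell-1}}+\delta W_\ell .$$

By (3), $z_\ell(\pi)\le e_\ell^i$ for every path through piece $\ell$ in strand $i$.

Carathéodory's theorem says that a non-negative combination of vectors in $\mathbb R^{c+1}$ is a non-negative combination of at most $c+1$ of them [21]. So there are $\lambda_\ell\ge0$, at most $s+1$ of them non-zero, with

$$\sum_{1<\ell<r}\lambda_\ell\,(e_\ell^1,\dots,e_\ell^c,W_\ell)=\sum_{1<\ell<r}(e_\ell^1,\dots,e_\ell^c,W_\ell).$$

Let $y'$ be $z_1$ on the first piece, $z_r$ on the last, and $\lambda_\ell z_\ell$ on the others. It has total weight $\|y\|$ and is non-zero on at most $s+3$ pieces. Hence it has at most $K^{s-c+1}$ non-zero weights.

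For a path $\pi$ through the whole of strand $i$ we have

$$
\begin{aligned}
p_0(\pi_0)+z_1(\pi)&\le P^i_{t_1}+\delta W_1,\\
\sum_{1<\ell<r}\lambda_\ell z_\ell(\pi)&\le P^i_{t_{r-1}}-P^i_{t_1}+\sum_{1<\ell<r}(\sigma_{t_{\ell-1}}+\delta W_\ell),\\
z_r(\pi)&\le p_L(\pi_L)-P^i_{t_{r-1}}+\sigma_{t_{r-1}}+\delta W_r .
\end{aligned}
$$

Adding these and using (1) gives $p_0(\pi_0)+y'(\pi)\le p_L(\pi_L)+(\delta+1/k)\|y\|$. This is the required cost. ∎

*Proof of Thm. 2.* View the history as a layered graph. Repeat layers, joining the copies by identity edges, so that each test has a step of its own. This changes neither the width nor the paths. Give the step of a test $(t,g)$ the score $(v_g+1-\alpha_g)/2$, which lies in $[0,1]$. Give all other steps score and weight 0.

The history is not ε-feasible. So under every distribution on paths, some test has mean score at most $(1-\varepsilon)/2$. By the minimax theorem for finite zero-sum games, there is a weighting $y$ of the tests with $\|y\|=1$ such that $y(\pi)\le(1-\varepsilon)/2$ for every path.

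Apply Lem. 3 with $c=1$, $p_0=0$ and $k=\lceil8s/\varepsilon\rceil$. It gives a weighting $y'$ of at most $K^s$ tests, with $\|y'\|=1$, such that $y'(\pi)\le\frac12-\frac\varepsilon4$ for every path.

Round each weight up or down to a multiple of $1/m$, keeping the sum equal to 1. This changes $y'(\pi)$ by at most $K^s/m<\varepsilon/4$. The result describes a list of $m$ tests whose average score is below $\frac12$ on every path, which is the stated inequality. ∎

### 4.3 Proof of Theorem 1

Let $\Sigma$ be ε-safe and put $m=m(s,\varepsilon)$. Consider a history $S_0,\dots,S_L$ and a list of $q\le m$ of its tests $(t_i,g_i)$. The *profile* of the list is $(g_1,\dots,g_q,h)$, where for $u\in S_L$

$$h(u)=\max\Big\{\sum_{i=1}^q v_{g_i}(\pi_{t_i}) : \pi\text{ is a path ending in }u\Big\}.$$

The *summary* of the history consists of $S_L$ and the profiles of all such lists. Scores take finitely many values and $q\le m$, so there are finitely many summaries.

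Extend the history by a set $S'$. A list of its tests splits into old tests, whose profile has some function $h$, and new tests at the last time. The function for the whole list is

$$h'(u')=\max_{u\in S_L,\ u\to u'}h(u)+\sum_{i\text{ new}}v_{g_i}(u'). \tag{4}$$

Thus the new summary is computable from the old one and $S'$. The set of all summaries of histories can therefore be computed by saturation.

To each summary associate the sentence which says that the support is exactly $S_L$ and that, for each of its profiles,

$$\exists B_1,\dots,B_q.\ \bigwedge_i\mathrm{big}_{g_i}(B_i)\wedge\forall j.\ \sum_iB_i(j)\le h(\mathrm{st}(j)). \tag{5}$$

Let $J$ be the disjunction of these sentences. We check the three conditions in an arbitrary structure satisfying the axioms. Derivability then follows from the completeness of first-order logic.

*Initiation.* Under $\mathit{Init}\wedge\mathit{Legal}$, the support is a history with $L=0$. The witnesses provided by $\mathit{Legal}$ establish (5).

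*Preservation.* Suppose the sentence of some history holds, together with $\mathit{Step}$ and $\mathit{Legal}'$. The next support extends that history, since every agent follows an edge. Given a list of tests of the extension, take witnesses for the old tests from (5) and for the new tests from $\mathit{Legal}'$. By (4), their sum at an agent moving from $u$ to $u'$ is at most $h'(u')$. So $J'$ holds.

*Safety.* Suppose the sentence of some history holds together with $\mathit{Final}$. Then the history is bad. By Lem. 2 and ε-safety, it is not ε-feasible. By Thm. 2, it has a profile of length $m$ with $h(u)<\sum_i\alpha_{g_i}$ for all $u\in S_L$. For this profile, (5) contradicts $\mathrm{PH}_m$. ∎

In the axioms and the negated conditions, every $\forall\exists$ alternation goes from witnesses to agents. The conditions therefore lie in the decidable fragment with acyclic quantifier alternation used in [9, 10].

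### 4.4 Exponentially Many Quorums Are Needed

**Theorem 3.** *For every $d\ge1$ there is a system with $8d$ local states that is ε-safe for all $\varepsilon<\frac16$ but has no $m$-certificate with $m\le2^{2d/3}$. Its only guard asks for two thirds of the agents to be in a fixed set of states.*

*Proof.* The agents jointly hold a $d$-digit binary counter. A state $(i,z,z',b)$ consists of a position $i$, the current and next digits at that position, and a *bet* $b\in\{0,1\}$. There is an edge from $(i,z,z',b)$ to $(i,z',z'',b')$ whenever $b'=b$ or $(z,z')=(1,0)$.

A support is permitted if every position occurs with exactly one pair $(z,z')$, and the next digits spell the current number plus one, modulo $2^d$. States with $z=0$ are initial and those with $z=1$ are final. The guard is always active and requires $b=z$ for at least two thirds of the agents.

A bad run begins by counting from $0$ to $2^d-1$. Each digit goes through blocks consisting of equally many zeros and ones, and a bet can change only between blocks. So each agent has $b=z$ at exactly half of these times. At some time, at most half of the agents have $b=z$. This proves ε-safety for $\varepsilon<\frac16$.

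Now build a structure with one agent for each position and each allowed sequence of bets during this count. Its witnesses are the sets $B_t$ of agents with $b=z$ at time $t$, and all are declared big. The successive configurations satisfy $\mathit{Legal}$ and $\mathit{Step}$, the first satisfies $\mathit{Init}$, and the last satisfies $\mathit{Final}$. It suffices to show that $\mathrm{PH}_m$ holds for every $m\le2^{2d/3}$.

Given times $t_1,\dots,t_m$, pick one entry of the list uniformly at random. Let $Z_1,\dots,Z_d$ be its digits, most significant first. Their joint entropy is at most $\log_2m\le2d/3$. By the chain rule, some $i$ satisfies

$$H(Z_i\mid Z_1,\dots,Z_{i-1})\le\tfrac23.$$

The binary entropy of $x$ is at least $2\min(x,1-x)$. Hence some function of $Z_1,\dots,Z_{i-1}$ equals $Z_i$ with probability at least $\frac23$. An agent at position $i$ can bet according to this function, because the higher digits change only when digit $i$ goes from 1 to 0. That agent lies in at least $2m/3$ of $B_{t_1},\dots,B_{t_m}$. ∎

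## 5 Automating Verification

### 5.1 A Decision Procedure

Certificates can be large. To obtain only a verdict, it is cheaper to reduce the number of agents that must be counted.

**Theorem 4.**

1. *A polynomial-space algorithm, given $\Sigma$ and ε in binary, returns a true statement among "$\Sigma$ is safe" and "$\Sigma$ is not ε-safe".*
2. *An exponential-space algorithm, given a sentence $\varphi$ of $\mathrm{DIST}^{\#}$ and ε, returns a true statement among "$\varphi$ is unsatisfiable" and "$\varphi^\varepsilon$ is satisfiable". This task is EXPSPACE-hard.*

*Proof.* Let $N=\lfloor s/\varepsilon\rfloor+1$. A *sketch* is a bad history with a list of $N$ of its paths, such that every test $(t,g)$ has mean value at least $\alpha_g-s/N$ over the list. These paths need not cover the history. Since $s/N<\varepsilon$, Lem. 2 turns a sketch into a bad run of $\Sigma^\varepsilon$.

Conversely, take a bad run of $\Sigma$ with $n$ agents. Form a network from its history by splitting each vertex $(t,u)$ into an arc and adding a source, a sink and a return arc. Send $N/n$ units of flow along the path of each agent. The return arc carries exactly $N$.

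Bound the flow on each arc by the floor and ceiling of its present value. A network with integer bounds that admits a circulation admits an integral one [21]. Such a circulation decomposes into $N$ paths of the history. The number of these paths through $(t,u)$ differs by less than 1 from $N$ times the fraction of agents in state $u$ at time $t$. So the mean value of each test changes by at most $s/N$, whatever the length of the run. We have obtained a sketch.

It remains to decide whether a sketch exists. Guess it one step at a time, keeping only the current set $S_t$ and the number of paths at each of its states, in binary. To take a step, guess the next set and the number of paths on each edge, and check the conditions. This uses nondeterministic polynomial space, and Savitch's theorem gives (1).

The algorithm in (2) follows by Lem. 1. Without counting formulas we have $\varphi^\varepsilon=\varphi$. The task is then satisfiability of one-variable first-order temporal logic over $\mathbb N$ with finite domains, which is EXPSPACE-hard [12]. ∎

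The proof also gives a cutoff. Suppose every non-empty subset of a permitted set is permitted and activates no further guards. Then the $N$ paths of a sketch already form a run of $\Sigma^\varepsilon$. Safety of $\Sigma^\varepsilon$ with exactly $N$ agents therefore implies safety of $\Sigma$ with any number.

### 5.2 Computing Resilience

A *threshold family* is a sentence $\varphi(\alpha)$ whose counting formulas are all positive and all have the same variable threshold $\alpha$. Lowering $\alpha$ preserves satisfiability. The *critical threshold* $\alpha^*$ is the supremum of the rational $\alpha\in[0,1]$ for which $\varphi(\alpha)$ is satisfiable, or 0 if there is none.

**Theorem 5.**

1. *The critical threshold of a family is computable to within $2^{-b}$, in space exponential in the size of the family and polynomial in $b$.*
2. *For every standard protocol (Sec. 3.2) and every specification without counting, there is a number $\rho^*\in[0,\frac12]$, computable from them to any precision, with the following property. The protocol is correct whenever $f/n<\rho^*$. For every rational $\rho\in(\rho^*,\frac12)$, it is incorrect for some $n$ and $f$ with $f/n=\rho$.*

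*Proof.* For (1), put $\varepsilon=2^{-b}$ and apply Thm. 4(1) to $\Sigma_{\varphi(\alpha)}$ for each multiple $\alpha$ of ε in $[0,1]$. Let $\beta$ be the largest one for which the answer is "not ε-safe", or 0 if there is none. By Lem. 1 and monotonicity, $\beta-\varepsilon\le\alpha^*\le\beta+\varepsilon$.

For (2), take the family of Sec. 3.2 and put $\rho^*=(1-\alpha^*)/(2-\alpha^*)$. If $f/n<\rho^*$, then $(n-2f)/(n-f)>\alpha^*$, so there is no violating execution.

If $\rho^*<\rho<\frac12$, put $\alpha=(1-2\rho)/(1-\rho)$. Then $0<\alpha<\alpha^*$, so $\varphi(\alpha)$ has a model. Copying all agents equally often preserves truth. We may thus assume that the number $a$ of agents makes $\alpha a$ an integer at least 2. Take $f=(1-\alpha)a$ and $n=a+f$. Then $f/n=\rho$ and $n\ge2f+2$, so the model describes a violating execution. ∎

### 5.3 The Slack Cannot Be Removed

The value $\alpha^*=\frac12$ corresponds to the classical resilience $\rho^*=\frac13$. Although critical thresholds can be approximated, they cannot be compared with this value.

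**Theorem 6.** *It is undecidable whether a threshold family has $\alpha^*>\frac12$. Moreover, neither the unsatisfiable sentences nor the safe systems are recursively enumerable.*

*Proof.* We reduce from the halting problem for two-counter machines started with empty counters [22]. We construct a sentence whose only uses of counting are positive occurrences of $\#\psi>\frac12$, and which is satisfiable exactly when the machine halts.

This suffices. A model is finite, so its strict majorities have a common positive margin. Replacing each $\#\psi>\frac12$ by $\#\psi\ge\alpha$ therefore gives a family with $\alpha^*>\frac12$ exactly when the machine halts. The other claims follow from the same reduction and Lem. 1.

Identify a formula with the set of agents satisfying it. With a fresh atom $z$ for each use, let $X\prec Y$ abbreviate

$$\#\big((z\wedge Y)\vee(\neg z\wedge\neg X)\big)>\tfrac12\ \wedge\ \#\big((\neg z\wedge Y)\vee(z\wedge\neg X)\big)>\tfrac12 .$$

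The two fractions add up to $\#Y+1-\#X$, so $X\prec Y$ implies $|X|<|Y|$. Conversely, if $|X|<|Y|$ and the agents come in pairs of twins, then $X\prec Y$ holds when $z$ selects one twin from each pair.

All agents agree on the machine's control state, which starts at the initial one. The sets $\mathsf{unit}$ and $\mathsf{err}$ are disjoint and constant in time. The sets $C_1$, $C_2$ and $\mathsf{paid}$ start empty. The sentence requires the halting state to be reached, with $\mathsf{paid}\prec\mathsf{unit}$ at that time. At each earlier time it requires the following.

- $\mathsf{unit}\prec\mathsf{batch}$ and $\mathsf{batch}\prec(\mathsf{unit}\vee\mathsf{err})$.
- $\mathsf{err}\prec\mathsf{fee}$, where $\mathsf{fee}$ is disjoint from $\mathsf{paid}$ and is added to it in the next step.
- The control state follows an instruction. To increment counter $i$, the set $\mathsf{batch}$ must be disjoint from $C_i$ and is added to it. To decrement, it must be contained in $C_i$ and is removed. A zero branch requires $C_i$ to be empty. The sets $C_i$ change in no other way.

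Suppose a model halts after $L$ steps. Then $L\,|\mathsf{err}|\le|\mathsf{paid}|<|\mathsf{unit}|$. At any time up to $L$, let $x_i$ be the number of increments minus the number of decrements of counter $i$ so far. Every batch differs in size from $\mathsf{unit}$ by less than $|\mathsf{err}|$, so

$$\big|\,|C_i|-x_i\,|\mathsf{unit}|\,\big|\le L\,|\mathsf{err}|<|\mathsf{unit}| .$$

Hence $x_i\ge0$ throughout, and $x_i=0$ whenever $C_i$ is empty. The model thus describes a halting computation.

Conversely, suppose the machine halts after $L$ steps. With enough agents, simulate it using $|\mathsf{err}|=2$, $|\mathsf{fee}|=3$, $|\mathsf{unit}|=3L+1$ and $|\mathsf{batch}|=3L+2$. Then replace every agent by a pair of twins to satisfy the comparisons. ∎

## 6 Conclusion

For finite-state agents with linear thresholds, the pigeonhole principle and induction on time prove every safety property that survives some relaxation of the thresholds. A bounded number of quorums suffices, independently of the number of agents and the length of executions. Up to the same slack, safety and liveness are decidable, and the resilience of standard protocols is computable. Thm. 6 shows that no effective method covers all tight thresholds as well.

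Several directions remain open. The pigeonhole axioms could be added to the Agda development of TPTL-DIST, with the invariants of Sec. 4.3 guiding its proof search. The optimal dependence of $m(s,\varepsilon)$ on ε is unknown. Finally, we do not know which forms of per-channel state, such as that expressed by the two-agent receive atoms of TPTL-DIST, preserve these results.

## AI Disclosure

This paper was written by an AI system. Its proofs have not been machine-checked.

## References

1. J. Enríquez Mendoza, S. Speight, V. Rahli. TPTL-DIST: A formalised calculus with proof automation for verifying real-time distributed systems. arXiv:2611.29738, 2026.
2. D. Kozhaya, J. Decouchant, V. Rahli, P. Esteves-Verissimo. PISTIS: An event-triggered real-time Byzantine-resilient protocol suite. *IEEE Trans. Parallel Distrib. Syst.*, 2021.
3. I. Konnov, H. Veith, J. Widder. On the completeness of bounded model checking for threshold-based distributed algorithms: Reachability. *Inf. Comput.* 252, 2017.
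4. A. R. Balasubramanian, J. Esparza, M. Lazić. Complexity of verification and synthesis of threshold automata. *ATVA*, 2020.
5. I. Stoilkovska, I. Konnov, J. Widder, F. Zuleger. Verifying safety of synchronous fault-tolerant algorithms by bounded model checking. *TACAS*, 2019.
6. N. Bertrand, P. Ghorpade, S. Rubin. Parameterized verification of asynchronous round-based distributed algorithms via reduction to finite-counter systems. arXiv:2606.27867, 2026.
7. P. Eichler, S. Jacobs. Modular parameterized model checking of threshold-based distributed algorithms. arXiv:2611.07919, 2026.
8. O. Marić, C. Sprenger, D. Basin. Cutoff bounds for consensus algorithms. *CAV*, 2017.
9. O. Padon, G. Losa, M. Sagiv, S. Shoham. Paxos made EPR: Decidable reasoning about distributed protocols. *OOPSLA*, 2017.
10. I. Berkovits, M. Lazić, G. Losa, O. Padon, S. Shoham. Verification of threshold-based distributed algorithms by decomposition to decidable logics. *CAV*, 2019.
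11. I. Hodkinson, F. Wolter, M. Zakharyaschev. Decidable fragments of first-order temporal logics. *Ann. Pure Appl. Logic* 106, 2000.
12. I. Hodkinson, R. Kontchakov, A. Kurucz, F. Wolter, M. Zakharyaschev. On the computational complexity of decidable fragments of first-order linear temporal logics. *TIME-ICTL*, 2003.
13. C. Hampson, A. Kurucz. Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. *ACM Trans. Comput. Logic* 16, 2015.
14. J. L. Kelley. Measures on Boolean algebras. *Pacific J. Math.* 9, 1959.
15. R. J. Lipton, N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
16. T. Colcombet, L. Daviaud. Approximate comparison of distance automata. *STACS*, 2013.
17. S. Gao, J. Avigad, E. M. Clarke. Delta-decidability over the reals. *LICS*, 2012.
18. Zs. Baranyai. On the factorization of the complete uniform hypergraph. In *Infinite and Finite Sets*, North-Holland, 1975.
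19. O. Lichtenstein, A. Pnueli, L. Zuck. The glory of the past. *Logics of Programs*, 1985.
20. A. Biere, C. Artho, V. Schuppan. Liveness checking as safety checking. *FMICS*, 2002.
21. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
22. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
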